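# ON THE GUIGNARD CONSTRAINT QUALIFICATION FOR TOPOLOGY OPTIMIZATION PROBLEMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathematical programs with vanishing constraints were introduced to model structural topology optimization. In that application, however, the usual linear independence condition fails as soon as an unloaded free node disappears, and the Abadie-type condition may fail as well. We study the Guignard constraint qualification (GCQ) directly, for elastic structures whose stiffness is affine in the design. For semialgebraic data and generic bounds, one per element and one per admissible group of further constraints, we prove that GCQ holds at every feasible point. Every local minimizer is then a KKT point, for any geometry and any loads. The proof rests on a general theorem that transfers constraint qualifications between a semialgebraic system and its generic fibres. For linear single-load trusses with stress constraints only, GCQ holds without any genericity. For two load cases and one common stress bound, we construct an open set of geometries and loads, with one node kept unloaded, for which the unique lightest truss is not a KKT point.

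**Key Words:** Mathematical programs with vanishing constraints, topology optimization, stress constraints, Guignard constraint qualification, Abadie constraint qualification, Whitney stratification

## 1 Introduction

We study the optimal design of a discrete or discretized elastic structure in the form

$$\begin{array}{lll} \min & F(a,u) & \\ \text{s.t.} & R(a,u)=0, & \\ & a_i\ge 0 & \forall i=1,\dots,l,\\ & a_i\big(G_{ik}(a,u)-s_i\big)\le 0 & \forall i=1,\dots,l,\ k\in J_i,\\ & G_{ik}(a,u)\le s_i & \forall i=l+1,\dots,m,\ k\in J_i. \end{array}\tag{1}$$

Here $a_i$ is the volume of element $i$, the vector $u\in\mathbb R^n$ collects the displacements under all load cases, and $s\in\mathbb R^m$ is a given vector of bounds. The sets $J_i$ are finite and nonempty, and all functions are continuously differentiable. Equilibrium is described by

$$R(a,u):=\sum_{i=0}^l a_i\big(B_i^T\Sigma_i(B_iu)-f_i\big),\qquad a_0:=1,\tag{2}$$

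with strain matrices $B_i$, material laws $\Sigma_i$, an external load $f_0$ and self-weights $f_1,\dots,f_l$. The matrix $B_0$ belongs to a fixed part of the structure and may be zero. For linear materials without self-weight, $R=0$ is the familiar equation $K(a)u=f$.

The stress constraints of an element cease to apply when the element is removed. This causes the singular optima of structural design [14], and it led Achtziger and Kanzow [1] to introduce *Mathematical Programs with Vanishing Constraints* (MPVCs). Hoheisel and Kanzow [12] showed that an MPVC usually violates the Abadie constraint qualification (ACQ). They also showed that the Guignard constraint qualification (GCQ) follows from MPVC-LICQ, or from MPVC-ACQ together with a partial independence condition. This theory was recently extended to blocks of vanishing constraints [15]. GCQ is of particular interest because it is exactly the condition under which local minimizers are KKT points for every objective [10].

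These results do not decide the matter for problem (1). Conditions of LICQ and MFCQ type hold in some truss examples and fail in others [16]. In Section 2 we see that, without self-weight, MPVC-LICQ fails whenever the stiffness matrix is singular, and that MPVC-ACQ can fail at a global minimizer for all positive bounds.

The known genericity theorems do not decide it either. Those in [7, 8, 17] rely on perturbing every constraint. In (1) this puts a load on every node, so that no free node can disappear. The diagonal perturbations of [5] leave equality constraints alone, but need their gradients to be independent. The classification in [11] concerns generic families of constraint functions, whereas (1) is a fixed and very degenerate family.

We therefore ask whether GCQ holds for the problems for which MPVCs were introduced. Our answers are the following.

* Suppose that the material laws have positive definite Jacobians, that the data are semialgebraic, and that constraints share a bound only as permitted by Assumption (A2) below. Then, for all $s$ outside the zero set of a nonzero polynomial, GCQ holds at *every* feasible point (Theorem 4.3). Neither the geometry nor the loads are perturbed.
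* For linear materials with convex stress constraints only, the bounds need not be generic. GCQ holds at every point without biactive elements, at every point of a single-load truss problem, and, for semialgebraic data and generic loads on all nodes, at every feasible point (Theorem 5.2).
* If all bars share one stress bound and there are two load cases, the unique minimum-weight truss need not be a KKT point. This persists under all small changes of the geometry and of the forces at the loaded nodes (Theorem 6.1).

The first result is derived from a theorem on arbitrary semialgebraic constraint systems. For generic parameters, ACQ or GCQ holds at a point if and only if it holds there when the parameters are treated as variables (Theorem 3.1).

Section 2 collects definitions and assumptions. Section 3 proves the transfer theorem, and Section 4 applies it to (1). Section 5 treats prescribed bounds, Section 6 contains the counterexample, and Section 7 gives some final remarks.

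All norms are Euclidean. A statement holds for *generic* $s$ if it holds outside the zero set of a nonzero polynomial in $s$. It then holds on an open dense set of full measure.

## 2 Preliminaries

Consider finitely many $C^1$ constraints $\tilde g(x)\le0$, $\tilde h(x)=0$ and a feasible point $x^*$. The *tangent cone* $\mathcal T(x^*)$ consists of all limits of quotients $(x^k-x^*)/t_k$ with $x^k$ feasible and $t_k\downarrow0$. The *linearized cone* $\mathcal L(x^*)$ consists of all $d$ with $\tilde h'(x^*)d=0$ and $\nabla\tilde g_i(x^*)^Td\le0$ for the active indices $i$. It contains $\mathcal T(x^*)$. We write $\mathcal C^*:=\{v\mid v^Td\ge0\ \forall d\in\mathcal C\}$.

**Definition 2.1** *ACQ holds at $x^*$ if $\mathcal T(x^*)=\mathcal L(x^*)$. GCQ holds at $x^*$ if $\mathcal T(x^*)^*=\mathcal L(x^*)^*$ or, equivalently, if $\mathcal L(x^*)$ is the closed convex hull of $\mathcal T(x^*)$.*

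Suppose that the constraints depend on a parameter $s$. The same constraints, read as conditions on the pair $(x,s)$, form the *joint system*. We denote its solution set by $Z$ and its cones by $\mathcal T_Z(x,s)$ and $\mathcal L_Z(x,s)$.

Now let $x^*=(a^*,u^*)$ be feasible for (1), and put $\varphi_i:=\max_{k\in J_i}G_{ik}$. If $J_i^*$ is the set of indices attaining this maximum at $x^*$, the directional derivative is
$$\varphi_i'(x^*;d)=\max_{k\in J_i^*}\nabla G_{ik}(x^*)^Td.$$
Adapting the notation of [1, 12], we split $I_0:=\{i\le l\mid a_i^*=0\}$ into $I_{0+}$, $I_{00}$ and $I_{0-}$ according to the sign of $\varphi_i(x^*)-s_i$. Elements in $I_{00}$ are called *biactive*, and elements with $a_i^*>0$ are called *present*. We also put
$$I_{+0}:=\{i\in\{1,\dots,m\}\setminus I_0\mid \varphi_i(x^*)=s_i\}.$$

**Lemma 2.2** *The cone $\mathcal L_Z(x^*,s)$ of* (1) *consists of all $(d,\tau)$, $d=(\alpha,v)$, such that*
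$$R'(x^*)d=0,\quad \alpha_i=0\ \ (i\in I_{0+}),\quad \alpha_i\ge0\ \ (i\in I_{00}\cup I_{0-}),\quad \varphi_i'(x^*;d)\le\tau_i\ \ (i\in I_{+0}).\tag{3}$$
*The cone $\mathcal L(x^*)$ is obtained by setting $\tau=0$.*

**Proof.** For $i\in I_0$, the linearized constraints are $\alpha_i\ge0$ and $(G_{ik}(x^*)-s_i)\alpha_i\le0$ for $k\in J_i$. For $i\notin I_0$, the constraint with index $(i,k)$ is active exactly if $i\in I_{+0}$ and $k\in J_i^*$. It then linearizes to $\nabla G_{ik}(x^*)^Td\le\tau_i$. □

By Farkas' lemma, $x^*$ is a KKT point if and only if $\nabla F(x^*)\in\mathcal L(x^*)^*$. This means that there are multipliers with

$$\begin{gathered}\nabla F(x^*)+R'(x^*)^T\mu+\sum_{i\in I_{+0}}\sum_{k\in J_i^*}\lambda_{ik}\nabla G_{ik}(x^*)-\sum_{i\in I_0}\eta_i\nabla a_i=0,\\ \lambda_{ik}\ge0,\qquad \eta_i\ge0\quad(i\in I_{00}\cup I_{0-}).\end{gathered}\tag{4}$$

These conditions are also known as strong stationarity.

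The *mechanisms* of a design $a\ge0$ are the elements of
$$\mathcal M(a):=\{z\in\mathbb R^n\mid B_iz=0\text{ for all }i\in\{0,\dots,l\}\text{ with }a_i>0\}.$$
For instance, every motion of a free node to which no element is attached is a mechanism. We use the following assumptions.

**(A1)** The Jacobian of each $\Sigma_i$ is positive definite, though not necessarily symmetric, at every point.

**(A2)** Let $a\ge0$, $R(a,u)=0$ and $z\in\mathcal M(a)$. If $i>l$, or if $i\le l$ and $a_i>0$, then $\nabla_uG_{ik}(a,u)^Tz$ is independent of $k\in J_i$.

**(A3)** The functions $\Sigma_i$ and $G_{ik}$ are semialgebraic.

Assumption (A2) only restricts which constraints may share a bound. It holds for each of the following groups:

* a single arbitrary function, such as one displacement component;
* functions of the design alone, such as the constraints $a_j\le\bar a$ for all $j$;
* constraints of element $i$ that depend only on $(a,B_iu)$, such as its stress and local buckling constraints under all load cases;
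* the compliances under several design-independent loads, since equilibrium forces each load to be orthogonal to the mechanisms.

Thus (A1)–(A3) cover the usual multiple-load truss problem with stress, compliance and size bounds.

The next two observations explain why the sufficient conditions of [12, 15] are not enough. MPVC-LICQ and its block version require, in particular, that the gradients of the components of $R$ and of the functions $a_i$, $i\in I_0$, be linearly independent.

**Lemma 2.3** *If $f_1=\dots=f_l=0$ and $\mathcal M(a^*)\ne\{0\}$, these gradients are linearly dependent at $x^*$.*

**Proof.** For $0\ne z\in\mathcal M(a^*)$ we have
$$z^TR(a,u)=\sum_{i\in I_0}a_i(B_iz)^T\Sigma_i(B_iu)-z^Tf_0.$$
The gradient of this function at $x^*$ is a combination of the vectors $\nabla a_i$, $i\in I_0$. □

**Example 2.4** Let one node be held by two perpendicular bars and loaded along the first:
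$$\min\ a_1+a_2\quad\text{s.t.}\quad a_1u_1=1,\quad a_2u_2=0,\quad a_i\ge0,\quad a_i(\pm u_i-s_i)\le0\quad(i=1,2).$$
For any $s_1,s_2>0$, the point $a^*=(1/s_1,0)$, $u^*=(s_1,0)$ is a global minimizer. Since $I_{00}=\emptyset$, MPVC-ACQ is the same as ACQ there. The direction $\alpha=v=(0,1)$ belongs to $\mathcal L(x^*)$, but every tangent vector satisfies $\alpha_2v_2=0$. Hence MPVC-ACQ fails for all positive bounds.

## 3 Abadie and Guignard CQ for Generic Parameters

We need two facts from real algebraic geometry, see [3, Sections 9.6 and 9.7].

1. Every semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds, called strata, that satisfy Whitney's condition (a). This condition says that if points $z^k$ of a stratum $M'$ converge to a point $z$ of a stratum $M$, and the tangent spaces $T_{z^k}M'$ converge, then their limit contains $T_zM$.
2. The critical values of a smooth semialgebraic map from such a manifold to $\mathbb R^m$ form a semialgebraic set of dimension less than $m$. They therefore lie in the zero set of a nonzero polynomial.

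The use of these facts in variational analysis goes back to work such as [4, 13]. Estimate (6) below is a form of the generic strict differentiability of semialgebraic set-valued maps studied by Daniilidis and Pang [6], and we include a direct proof. Our concern is its consequence for constraint qualifications.

**Theorem 3.1** *Consider a system $\tilde g(x,s)\le0$, $\tilde h(x,s)=0$ of semialgebraic $C^1$ functions with a parameter $s\in\mathbb R^m$. For generic $s^*$ and every $x^*$ feasible for $s^*$, there is a matrix $W$ such that*
$$\begin{aligned}\mathcal T_Z(x^*,s^*)&=\{(d+W\tau,\tau)\mid d\in\mathcal T(x^*),\ \tau\in\mathbb R^m\},\\ \mathcal L_Z(x^*,s^*)&=\{(d+W\tau,\tau)\mid d\in\mathcal L(x^*),\ \tau\in\mathbb R^m\}.\end{aligned}\tag{5}$$
*In particular, ACQ (respectively GCQ) holds at $x^*$ if and only if it holds for the joint system at $(x^*,s^*)$.*

**Proof.** Stratify the closed set $Z$. A generic $s^*$ is a regular value of the projection $(x,s)\mapsto s$ on every stratum. Fix such an $s^*$ and a feasible $x^*$. The tangent space of the stratum through $(x^*,s^*)$ then contains a subspace $\{(W\tau,\tau)\mid\tau\in\mathbb R^m\}$. After the change of variables
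$$(x,s)\mapsto\big(x-x^*-W(s-s^*),\ s-s^*\big),$$
we may assume that $x^*=0$, $s^*=0$ and $W=0$. Write $X_s:=\{x\mid (x,s)\in Z\}$.

Let $\delta\in(0,1)$. There is a neighbourhood $U$ of the origin such that, for each $z\in Z\cap U$ and each unit vector $\tau$, the cone $\mathcal T_Z(z)$ contains a vector within distance $\delta/3$ of $(0,\tau)$. Otherwise there would be counterexamples $z^k\to0$ and $\tau^k\to\tau$. Along a subsequence, the $z^k$ lie in one stratum and its tangent spaces at $z^k$ converge. These spaces are contained in $\mathcal T_Z(z^k)$, and their limit contains $(0,\tau)$ by Whitney's condition. This is a contradiction.

We claim that
$$\operatorname{dist}(x,X_{\hat s})\le\delta\|s-\hat s\|\tag{6}$$
for all $(x,s)\in Z$ and $\hat s$ sufficiently close to zero. Let $(x',s')$ minimize the coercive function
$$\Psi(x',s'):=\|x'-x\|+\delta\|s'-\hat s\|$$
over $Z$. Then $\Psi(x',s')\le\Psi(x,s)=\delta\|s-\hat s\|$, so $(x',s')\in U$ when $x$, $s$ and $\hat s$ are small. Suppose that $s'\ne\hat s$, and put $\tau:=(\hat s-s')/\|\hat s-s'\|$. Choose a vector of $\mathcal T_Z(x',s')$ within $\delta/3$ of $(0,\tau)$. The directional derivative of the convex Lipschitz function $\Psi$ along this vector is at most
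$$\delta/3+\delta(-1+\delta/3)<0.$$
This contradicts minimality. Hence $s'=\hat s$, and (6) follows.

Now let $(d,\tau)\in\mathcal T_Z(0,0)$, say $(x^k,s^k)/t_k\to(d,\tau)$ with $(x^k,s^k)\in Z$. Let $\hat\tau\in\mathbb R^m$. Since $\delta$ was arbitrary, (6) provides, for large $k$, points $\hat x^k\in X_{t_k\hat\tau}$ with $\|\hat x^k-x^k\|=o(t_k)$. Thus $(d,\hat\tau)\in\mathcal T_Z(0,0)$, and the choice $\hat\tau=0$ shows that $d\in\mathcal T(0)$. Since also $\mathcal T(0)\times\{0\}\subseteq\mathcal T_Z(0,0)$, we obtain
$$\mathcal T_Z(0,0)=\mathcal T(0)\times\mathbb R^m.$$
The convex cone $\mathcal L_Z(0,0)$ therefore contains $\{0\}\times\mathbb R^m$. It contains $(d,0)$ exactly if $d\in\mathcal L(0)$, so it equals $\mathcal L(0)\times\mathbb R^m$. This proves (5), and the last assertion follows from Definition 2.1. □

For the general MPVC of [12], this gives an exact criterion.

**Corollary 3.2** *Consider constraints*
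$$g(x)\le0,\quad h(x)=0,\quad H_i(x)\ge0,\quad H_i(x)\big(G_i(x)-s_i\big)\le0\quad(i=1,\dots,l)$$
*with semialgebraic $C^1$ functions. For generic $s$, GCQ holds at a feasible point $x^*$ if and only if it holds at $x^*$ for the ordinary system*
$$g(x)\le0,\quad h(x)=0,\quad H_i(x)=0\ \text{ if }G_i(x^*)>s_i,\quad H_i(x)\ge0\ \text{ otherwise}.\tag{7}$$
*In particular, if $g$, $h$ and $H$ are affine, then GCQ holds at every feasible point for generic $s$.*

**Proof.** In the joint system, replace $s$ by $r:=s-G(x)$. This $C^1$ diffeomorphism does not affect GCQ. Let $Y$ be the solution set of (7), with cones $\mathcal T_Y$ and $\mathcal L_Y$ at $x^*$, and let
$$C:=\{\rho\mid\rho_i\ge0\text{ whenever }H_i(x^*)>0=r_i^*\}.$$
Linearization gives $\mathcal L_Z=\mathcal L_Y\times C$. Near $(x^*,r^*)$, the set $Z$ contains $Y\times\{r^*\}$ and $\{x^*\}\times(r^*+C)$, and it is contained in $Y\times(r^*+C)$. Hence
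$$\operatorname{cl\,conv}\mathcal T_Z=(\operatorname{cl\,conv}\mathcal T_Y)\times C,$$
and Theorem 3.1 applies. □

## 4 Guignard CQ for Generic Bounds

We now prove that the joint system of (1) satisfies GCQ everywhere. By Example 2.4, a solution of the linearized equilibrium equation need not be tangent to the set of equilibria. The next lemma shows that it becomes tangent after a mechanism is subtracted. Its proof divides the degenerate part of the equation by the step length, a device familiar from the theory of 2-regular mappings [2].

**Lemma 4.1** *Assume* (A1)*, and let $a^*\ge0$ and $R(a^*,u^*)=0$. Suppose that $R'(a^*,u^*)(\alpha,v)=0$, and that $\alpha_i\ge0$ whenever $a_i^*=0$. Then there is a $C^1$ curve $u(t)$, defined near $t=0$, with*
$$u(0)=u^*,\qquad R(a^*+t\alpha,u(t))=0,\qquad v-\dot u(0)\in\mathcal M(a^*).$$

**Proof.** Write $R(a^*+t\alpha,u)=R_0(u)+tR_1(u)$, where
$$R_0(u):=R(a^*,u),\qquad R_1(u):=\sum_{i=1}^l\alpha_i\big(B_i^T\Sigma_i(B_iu)-f_i\big).$$
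Put $N_1:=\mathcal M(a^*)$ and $N_2:=\{z\in N_1\mid B_iz=0\text{ whenever }\alpha_i\ne0\}$. The space $V:=N_2^\perp$ is the orthogonal sum of $V_1:=N_1^\perp$ and $V_2:=N_1\cap N_2^\perp$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $V_1$ and $V_2$.

Put $D_i:=\Sigma_i'(B_iu^*)$. By (A1), the matrix
$$K:=R_0'(u^*)=\sum_{i=0}^l a_i^*B_i^TD_iB_i$$
has kernel $N_1$, and its range lies in $V_1$. The linearized equation reads $Kv+R_1(u^*)=0$, so $R_1(u^*)\in V_1$. Moreover, $R_0(u)-R_0(u^*)$ is orthogonal to $N_1$, and $R_1(u)-R_1(u^*)$ is orthogonal to $N_2$. Hence $R_0(u)\in V_1$ and $R_1(u)\in V$ for all $u$.

We may therefore define a $C^1$ map $\Phi:\mathbb R\times V\to V$ by
$$\Phi(t,w):=R_0(u^*+w)+(t\Pi_1+\Pi_2)R_1(u^*+w).$$
It satisfies $\Phi(0,0)=0$ and
$$R(a^*+t\alpha,u^*+w)=(\Pi_1+t\Pi_2)\Phi(t,w).\tag{8}$$
Its derivative with respect to $w$ at the origin maps $w$ to $Kw+\Pi_2R_1'(u^*)w$. If this vector is zero, both of its orthogonal summands are zero. Then $w\in N_1\cap V=V_2$, and consequently
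$$0=w^TR_1'(u^*)w=\sum_{i:\,a_i^*=0}\alpha_i(B_iw)^TD_i(B_iw).$$
The coefficients $\alpha_i$ in this sum are nonnegative, so (A1) gives $w\in N_2$ and hence $w=0$.

The implicit function theorem now yields a $C^1$ curve $w(t)$ with $w(0)=0$ and $\Phi(t,w(t))=0$. By (8), the curve $u(t):=u^*+w(t)$ solves the equilibrium equation. Differentiating that equation gives $K\dot u(0)+R_1(u^*)=0$. Thus $v-\dot u(0)\in\ker K=N_1$. □

**Proposition 4.2** *Assume* (A1) *and* (A2)*. At every point $(x^*,s^*)\in Z$, each vector of $\mathcal L_Z(x^*,s^*)$ is a sum of three vectors of $\mathcal T_Z(x^*,s^*)$. In particular, the joint system of* (1) *satisfies GCQ everywhere.*

**Proof.** Let $(d,\tau)$, $d=(\alpha,v)$, satisfy (3). Take $u(t)$ from Lemma 4.1 and put $z:=v-\dot u(0)\in\mathcal M(a^*)$. The curves
$$x^1(t):=(a^*+t\alpha,u(t)),\qquad x^2(t):=(a^*,u^*+tz)$$
consist of equilibria. Their initial velocities $d^1$ and $d^2=(0,z)$ add up to $d$.

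Along each curve, move the bounds according to
$$s^\nu(t):=s^*+\varphi(x^\nu(t))-\varphi(x^*)\qquad(\nu=1,2).$$
Then $\varphi_i(x^\nu(t))-s_i^\nu(t)$ is constant in $t$. This constant is nonpositive unless $i\in I_{0+}$, and in that case the volume of element $i$ stays zero. All volumes are nonnegative for small $t\ge0$. Hence $(x^\nu(t),s^\nu(t))\in Z$ for these $t$, and
$$\big(d^\nu,\varphi'(x^*;d^\nu)\big)\in\mathcal T_Z(x^*,s^*)\qquad(\nu=1,2).$$

Subtracting these two vectors from $(d,\tau)$ leaves $(0,\rho)$, where $\rho:=\tau-\varphi'(x^*;d^1)-\varphi'(x^*;d^2)$. For $i\in I_{+0}$, Assumption (A2) says that $\nabla G_{ik}(x^*)^Td^2$ is independent of $k$. Therefore
$$\rho_i=\tau_i-\varphi_i'(x^*;d)\ge0\qquad(i\in I_{+0}).$$
It follows that $(x^*,s^*+t\rho)\in Z$ for small $t\ge0$, so $(0,\rho)$ is tangent as well. □

Our main result follows.

**Theorem 4.3** *Assume* (A1)–(A3)*. For generic $s\in\mathbb R^m$, GCQ holds at every feasible point of* (1)*.*

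**Proof.** By (A3), Theorem 3.1 applies to the constraints of (1). By Proposition 4.2, the joint system satisfies GCQ at every point. □

The exceptional set of bounds depends neither on the objective nor on the feasible point. The theorem includes all designs with mechanisms, with any choice of their nonunique displacements.

**Corollary 4.4** *Assume* (A1)–(A3) *and let $s$ be generic. For every $C^1$ objective, each local minimizer of* (1) *satisfies the KKT conditions* (4)*. The sums $\sum_k\lambda_{ik}$, $i\in I_{+0}$, are uniquely determined.*

**Proof.** At a local minimizer, $\nabla F(x^*)\in\mathcal T(x^*)^*=\mathcal L(x^*)^*$, which gives (4). Let $W$ be as in (5) and let $\tau\in\mathbb R^m$. Both $(W\tau,\tau)$ and its negative satisfy (3). Thus $d=(\alpha,v):=W\tau$ has $R'(x^*)d=0$, $\alpha_i=0$ for $i\in I_0$, and $\nabla G_{ik}(x^*)^Td=\tau_i$ for $i\in I_{+0}$, $k\in J_i^*$. Multiplying (4) by $d$ yields
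$$\sum_{i\in I_{+0}}\tau_i\sum_{k\in J_i^*}\lambda_{ik}=-\nabla F(x^*)^TW\tau.$$
Since $\tau$ is arbitrary, the sums are determined. □

One does not need to know the exceptional set in order to avoid it.

**Corollary 4.5** *Assume* (A1)–(A3)*. Let $\bar s\in\mathbb R^m$ be arbitrary, and let $\theta_1,\dots,\theta_m>0$ be linearly independent over $\mathbb Q$. For all but finitely many $\varepsilon>0$, problem* (1) *with $s_i=\bar s_i+\varepsilon^{\theta_i}$ satisfies GCQ at every feasible point.*

**Proof.** Expand the exceptional polynomial about $\bar s$. Along the given curve it becomes a nontrivial linear combination of powers of $\varepsilon$ with distinct real exponents. By Rolle's theorem and induction on the number of terms, such a function has finitely many positive zeros. □

**Remark 4.6** The proof also covers frictionless contact, as considered in [9]. Model a contact condition as an element $i$ with $B_i=0$, $f_i=-n_i$ and the single function $G_i=n_i^Tu$. Here $n_i$ is the contact normal, $a_i$ the contact force and $s_i$ the initial gap. Replace the vanishing constraint of this element by
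$$G_i\le s_i,\qquad a_i(G_i-s_i)=0.$$
In the notation of Proposition 4.2, linearization gives $\alpha_i=0$ if the contact is open, $\rho_i\ge0$ if it is closed, and $\rho_i=0$ if $a_i^*>0$. Hence all three curves in that proof remain feasible. Under (A1)–(A3), Theorem 4.3 therefore holds for these programs with complementarity constraints, for generic gaps and bounds.

## 5 Guignard CQ for Prescribed Bounds

If all elements are made of one material, their bounds are equal, and Theorem 4.3 may not apply. We therefore fix $s$ and consider the classical stress-constrained problem

$$\begin{array}{ll}\min & F(a,u)\\ \text{s.t.} & K(a)u=f,\quad a\ge0,\\ & a_i\big(\gamma_{ik}(B_iu)-s_i\big)\le0\quad\forall i=1,\dots,l,\ k\in J_i.\end{array}\tag{9}$$

Here $K(a):=\sum_{i=1}^la_iB_i^TB_i$, and the $\gamma_{ik}$ are convex $C^1$ functions with $\gamma_{ik}(0)<s_i$. This is a special case of (1) satisfying (A1) and (A2). Adding a mechanism to $u$ preserves feasibility.

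**Lemma 5.1** *Let $x^*$ be feasible for* (9)*. Every $d=(\alpha,v)\in\mathcal L(x^*)$ with $\alpha_i=0$ for all $i\in I_{00}$ belongs to $\operatorname{cl\,conv}\mathcal T(x^*)$.*

**Proof.** The direction $(a^*,-u^*)$ solves the linearized equilibrium equation. For $i\in I_{+0}$ and $k\in J_i^*$, convexity gives
$$-\nabla\gamma_{ik}(B_iu^*)^TB_iu^*\le\gamma_{ik}(0)-s_i<0.\tag{10}$$
For $\delta>0$, the vector $d_\delta:=d+\delta(a^*,-u^*)$ therefore lies in $\mathcal L(x^*)$, and $\varphi_i'(x^*;d_\delta)<0$ for $i\in I_{+0}$.

Lemma 4.1 provides a curve of equilibria with initial velocity $d_\delta-(0,z)$, where $z\in\mathcal M(a^*)$. Since $B_iz=0$ for present elements, the strict inequalities also hold for this velocity. Along the curve, the elements in $I_{00}\cup I_{0+}$ stay absent. Hence the curve is feasible for small $t\ge0$. As $(0,z)$ is tangent, $d_\delta$ is a sum of two tangent vectors. Now let $\delta\downarrow0$. □

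By Farkas' lemma, every local minimizer of (9) thus satisfies (4), except possibly for the signs of $\eta_i$, $i\in I_{00}$. The next theorem gives three cases in which these signs can be obtained as well.

**Theorem 5.2** *The following statements hold for problem* (9)*.*

*(a) GCQ holds at every feasible point with $I_{00}=\emptyset$.*

*(b) If every $B_i=b_i^T$ has a single row, as for a truss under one load case, then GCQ holds at every feasible point.*

*(c) If the $\gamma_{ik}$ are semialgebraic, then for generic $f\in\mathbb R^n$, GCQ holds at every feasible point.*

**Proof.** (a) This is immediate from Lemma 5.1.

(b) Put $\sigma_i:=b_i^Tu^*$ and $N:=\mathcal M(a^*)$. Let $S_0$ and $S_1$ be the sets of present bars with $\sigma_i=0$ and $\sigma_i\ne0$, respectively. Note that $I_{+0}\subseteq S_1$. Consider the pointed polyhedral cone
$$\mathcal D:=\Big\{\beta\in\mathbb R^{I_0}\ \Big|\ \beta\ge0,\ \ \beta_i=0\ (i\in I_{0+}),\ \ \sum_{i\in I_0}\beta_i\sigma_ib_i\perp N\Big\}.$$
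We claim that for every $\beta$ spanning an extreme ray of $\mathcal D$, there is a vector $(\alpha,v)\in\mathcal T(x^*)$ with
$$\alpha_i=\beta_i\quad(i\in I_0),\qquad b_i^Tv=0\quad(i\in S_1).\tag{11}$$

The claim implies (b). Indeed, let $d\in\mathcal L(x^*)$. Multiplying the linearized equilibrium equation by mechanisms shows that the design components of $d$ with indices in $I_0$ form a vector of $\mathcal D$. Write it as a sum of vectors on extreme rays, and subtract the corresponding tangent vectors from $d$. By (11), the remainder is still in $\mathcal L(x^*)$, and Lemma 5.1 applies to it.

To prove the claim, let $S$ be the support of $\beta$. If $\sigma_i=0$ for some $i\in S$, extremality gives $S=\{i\}$. Increasing $a_i$ while keeping $u^*$ fixed is then feasible and proves the claim. So assume that $\sigma_i\ne0$ on $S$, and put $p:=\sum_{i\in S}\beta_i\sigma_ib_i$. Consider the quadratic program
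$$\min_v\ \tfrac12\sum_{i\in S_0}a_i^*(b_i^Tv)^2+p^Tv\quad\text{s.t.}\quad b_i^Tv=0\quad(i\in S_1).$$
On the feasible subspace, the quadratic part has kernel $N$, and $p\perp N$. Hence there is a solution $v$. Writing its multipliers as $\alpha_i\sigma_i$, we get
$$\sum_{i\in S_0}a_i^*(b_i^Tv)b_i+p+\sum_{i\in S_1}\alpha_i\sigma_ib_i=0.\tag{12}$$
Multiplication by $v$ shows that $p^Tv\le0$, so
$$\kappa:=-p^Tv\Big/\sum_{i\in S}\beta_i\sigma_i^2\ge0.$$

If $y\in\mathbb R^S$ satisfies $\sum_{i\in S}y_i\sigma_ib_i\perp N$, then $\beta\pm\delta y\in\mathcal D$ for small $\delta$, so $y$ is a multiple of $\beta$. Consequently, the map $N\ni z\mapsto(\sigma_ib_i^Tz)_{i\in S}$ has range $\beta^\perp\subseteq\mathbb R^S$. By the choice of $\kappa$, this range contains $(\sigma_ib_i^Tv+\kappa\sigma_i^2)_{i\in S}$. Subtracting a suitable mechanism from $v$, we can therefore arrange that
$$b_i^Tv=-\kappa\sigma_i\qquad(i\in S).$$
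This affects neither (12) nor the constraints of the quadratic program.

Now put $u(t):=u^*+tv$ and
$$a_i(t):=a_i^*+t\alpha_i\ \ (i\in S_1),\qquad a_i(t):=\frac{t\beta_i}{1-\kappa t}\ \ (i\in S),\qquad a_i(t):=a_i^*\ \text{ otherwise}.$$
By (12), $K(a(t))u(t)=f$. For small $t\ge0$, the strains in $S_1$ are unchanged and those in $S_0$ are close to zero. The strains in $S$ equal $(1-\kappa t)\sigma_i$ and are admissible by convexity. The curve is thus feasible, and its initial velocity satisfies (11).

(c) Regard $f$ as the parameter in Theorem 3.1. In the joint system, the equation $f=K(a)u$ merely defines $f$. A linearized direction is therefore determined by a pair $(\alpha,v)$ satisfying the last three conditions in (3) with $\tau=0$. The direction belonging to $(\alpha,0)$ is tangent, since $u^*$ satisfies the stress constraints of all elements outside $I_{0+}$. The direction belonging to $(0,v-\delta u^*)$ is tangent for $\delta>0$ by (10), and hence also for $\delta=0$. So the joint system satisfies GCQ everywhere, and Theorem 3.1 applies. □

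When there are mechanisms, one design gives many feasible points. Under GCQ, their KKT conditions together describe exactly the first-order optimality of the design.

**Proposition 5.3** *In* (9)*, let $F$ depend only on $a$, and let each set $\{e\mid\gamma_{ik}(e)\le s_i\ \forall k\in J_i\}$ be bounded. Let $a^*$ belong to the set $\mathcal A$ of designs that admit a feasible displacement, and suppose that GCQ holds at all feasible points $(a^*,u)$. Then the following statements are equivalent:*

*(a) $\nabla F(a^*)^T\alpha\ge0$ for every $\alpha$ tangent to $\mathcal A$ at $a^*$.*

*(b) $(a^*,u)$ is a KKT point for every solution $u$ of $K(a^*)u=f$.*

**Proof.** (a) ⟹ (b): Every such $(a^*,u)$ is feasible. If $(\alpha,v)\in\mathcal T(a^*,u)$, then $\alpha$ is tangent to $\mathcal A$. Hence the gradient of the objective lies in $\mathcal T(a^*,u)^*=\mathcal L(a^*,u)^*$.

(b) ⟹ (a): Let $a^k=a^*+t_k\alpha^k\in\mathcal A$ with $t_k\downarrow0$ and $\alpha^k\to\alpha$. Choose feasible displacements $u^k\perp\mathcal M(a^k)$. The strains of present elements are bounded, and there are finitely many possible supports of $a^k$. Hence $u^k$ is bounded, and we may assume that $u^k\to u$. The point $(a^*,u)$ is feasible.

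Let $v^k$ be the projection of $(u^k-u)/t_k$ onto $\mathcal M(a^*)^\perp$. Since $K(a^*)v^k=-K(\alpha^k)u^k$, the $v^k$ converge to a vector $v$ with $K(a^*)v+K(\alpha)u=0$. For elements present in $a^*$ we have $B_i(u^k-u)/t_k\to B_iv$, which gives the linearized stress constraints. Moreover, $\alpha_i\ge0$ on $I_0$, and $a_i^k=0$ for $i\in I_{0+}$ and large $k$. Thus $(\alpha,v)\in\mathcal L(a^*,u)$, and (b) gives $\nabla F(a^*)^T\alpha\ge0$. □

## 6 A Stable Violation of Guignard CQ

One might expect that generic geometry could replace generic bounds in Theorem 4.3. We show that this is false, even for global minimizers of the weight. Consider a truss with bar volumes $a_i$ and Young's modulus one, so that $\sigma_i=b_i^Tu$ is both the strain and the stress of bar $i$. For two load cases and one material, the problem is

$$\min\ \sum_i a_i\quad\text{s.t.}\quad K(a)u^k=f^k,\quad a_i\ge0,\quad a_i(\pm b_i^Tu^k-\bar\sigma)\le0\qquad(\text{all }i,\ k=1,2).\tag{13}$$

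**Theorem 6.1** *There is a plane ground structure with seven bars, two pinned nodes, one unloaded node on a roller and two free nodes that has the following property. For a nonempty open set of node positions, roller directions and forces at the free nodes, and for every $\bar\sigma>0$, problem* (13) *has exactly one global minimizer, and this minimizer is not a KKT point.*

**Proof.** By scaling $a$ and $u$, we may take $\bar\sigma=1$.

*Step 1: The data.* Let $\varepsilon>0$ be small, and take the nodes
$$p_1=(0,0),\quad p_2=(1,0),\quad p_3=(0,1),\quad p_4=(-1,-2),\quad p_5=(-\varepsilon,1).$$
The nodes $p_2$ and $p_5$ are pinned, and $p_1$ slides along $(1,-1)$. Bars $1,\dots,7$ are
$$p_1p_2,\quad p_1p_3,\quad p_2p_3,\quad p_2p_4,\quad p_3p_4,\quad p_3p_5,\quad p_1p_4.$$
Let $p_1$, $p_3$ and $p_4$ be displaced by $u_1(1,-1)$, $(u_2,u_3)$ and $(u_4,u_5)$. The first five strains are
$$\sigma_1=-u_1,\quad\sigma_2=u_1+u_3,\quad\sigma_3=\frac{u_3-u_2}2,\quad\sigma_4=-\frac{u_4+u_5}4,\quad\sigma_5=\frac{u_2+3u_3-u_4-3u_5}{10}.$$
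We use $\sigma=(\sigma_1,\dots,\sigma_5)$ as coordinates in place of $u$. The other two strains are
$$\sigma_6=\frac{u_2}\varepsilon=\frac{e^T\sigma}\varepsilon,\qquad\sigma_7=-\frac{u_1+u_4+2u_5}5=c^T\sigma,$$
where $e:=(1,1,-2,0,0)$ and $c:=\frac15(-1,-2,1,2,5)$. Note that $\sum_je_j=0$ and $\sum_jc_j=1$.

Put $h:=a_6/\varepsilon^2$ and $t:=a_7$, and write $f^k=\sum_{j\le5}P_j^kb_j$. Superscripts on $\sigma$ and $P$ denote load cases. Equilibrium becomes
$$a_j\sigma_j^k+c_jt\sigma_7^k+\varepsilon e_jh\sigma_6^k=P_j^k\qquad(j\le5).\tag{14}$$
Choose
$$P^1:=(1,1,1/\varepsilon,1/\varepsilon,5),\qquad P^2:=P^1-\varepsilon^2D,\qquad D:=(-56,-56,4/\varepsilon+112,4/\varepsilon,20).$$
Since $P_1^k=P_2^k$, no load acts at $p_1$.

*Step 2: Rescaling.* For $j\ne6$, introduce $y_j$, $\psi_j$ and $w_j=y_j+\psi_j$ by
$$\sigma_j^1=1-\varepsilon^2y_j,\qquad\sigma_j^2=1-\varepsilon^2w_j.$$
Then $y_7=c^Ty$ and $\psi_7=c^T\psi$. The upper stress bounds of a present bar $j\ne6$ read $y_j\ge0$ and $w_j\ge0$. Equations (14) are equivalent to
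$$\begin{aligned}a_j+c_jt&=P_j^1+\varepsilon^2\big(a_jy_j+c_jty_7+e_jh\,e^Ty\big),\\ a_j\psi_j+c_jt\psi_7+e_jh\,e^T\psi&=D_j\end{aligned}\qquad(j\le5).\tag{15}$$
Summing the first line, as in Maxwell's classical load path argument, shows that the total volume is $\sum_jP_j^1+\varepsilon^2\Theta$, where
$$\Theta:=h+\sum_{j\le5}a_jy_j+ty_7.$$
Our candidate $\xi^*$ is the solution of (15) given by
$$a_j=P_j^1\ \ (j\le5),\qquad h=7,\qquad t=0,\qquad y=0,\qquad\psi=\psi^*:=(0,0,4,4,4).$$
It has $\Theta=7$, $y_7=0$ and $\psi_7=32/5$, and it is feasible for small $\varepsilon$.

For $j=3,4$, use the variables $\hat a_j:=\varepsilon a_j$ and $\hat y_j:=y_j/\varepsilon$, and multiply the corresponding equations in (15) by $\varepsilon$. We obtain ten equations in seventeen variables. These equations and $\Theta$ are polynomial in the variables and in $\varepsilon$, and $\xi^*$ no longer depends on $\varepsilon$.

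At $\varepsilon=0$ the equations give $\hat a_3=\hat a_4=1$, $\psi_3=\psi_4=4$ and
$$a_1=1+t/5,\qquad a_2=1+2t/5,\qquad a_5=5-t.$$
With $q:=t\psi_7/5$, the remaining three equations yield
$$q=a_2\psi_2-a_1\psi_1,\qquad\psi_7=4+\frac{a_5}{25}(12-\psi_1-2\psi_2),\tag{16}$$
$$8(7-h)=q-a_1\psi_1-h(\psi_1+\psi_2)=-(h+2a_1)\psi_1-(h-a_2)\psi_2.\tag{17}$$
Furthermore, $y_7=y_5-(y_1+2y_2)/5$ and
$$\Theta=h+y_1+y_2+\hat y_3+\hat y_4+5y_5=h+2y_1+3y_2+\hat y_3+\hat y_4+5y_7.\tag{18}$$

*Step 3: Local analysis.* Let $\zeta:=(y_1,y_2,\hat y_3,\hat y_4,y_5,w_1,w_2)$. Linearize at $\xi^*$ for $\varepsilon=0$, denoting variations by dots. From (16) and (17) we get $\frac{32}{25}\dot t=\dot\psi_2-\dot\psi_1$ and $8\dot h=9\dot\psi_1+6\dot\psi_2$. Hence
$$\dot t=\tfrac{25}{32}(\dot y_1-\dot y_2-\dot w_1+\dot w_2),$$
$$\dot\Theta=-\tfrac18\dot y_1+\tfrac14\dot y_2+\dot{\hat y}_3+\dot{\hat y}_4+5\dot y_5+\tfrac98\dot w_1+\tfrac34\dot w_2.$$
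The seven components of $\dot\zeta$ determine the variations of all seventeen variables. Thus the ten equations together with $\zeta$ have a nonsingular Jacobian, and $\zeta$ is a local chart of their solution set. In this chart, the formulas above show that

$$\Theta+\frac t4\ \text{ and }\ \Theta-y_7\ \text{ have only positive partial derivatives},\qquad\frac{\partial t}{\partial y_1}>0>\frac{\partial\Theta}{\partial y_1}.\tag{19}$$

By the implicit function theorem, there is a neighbourhood $U$ of $\xi^*$ such that, for all small $\varepsilon$, the solutions in $U$ are parametrized by $\zeta$ in a fixed cube about zero, and (19) holds on this cube. We choose $U$ so small that feasibility of these solutions, for small $\varepsilon>0$, amounts to
$$\zeta\ge0,\qquad t\ge0,\qquad ty_7\ge0.$$

Consider a feasible point in $U$ with $\zeta\ne0$. By (19), both $\Theta+t/4$ and $\Theta-y_7$ are larger there than at $\xi^*$, where $t=y_7=0$. Since the point has $t=0$ or $y_7\ge0$, it follows that $\Theta>\Theta(\xi^*)$. Thus $\xi^*$ is the only minimizer in $U$.

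On the other hand, bar 7 is biactive at $\xi^*$. The linearized cone is therefore $\{\dot\zeta\ge0,\ \dot t\ge0\}$. By (19), it contains the first unit vector, along which $\dot\Theta<0$. Hence $\xi^*$ is not a KKT point.

*Step 4: Global analysis.* Take $\varepsilon\downarrow0$ and any corresponding sequence of feasible points with $\Theta\le7$. We show that it converges to $\xi^*$ in the rescaled variables. By Step 3, this proves that $\xi^*$ is the unique global minimizer for all small $\varepsilon$.

All summands of $\Theta$ are nonnegative and hence at most 7. Also $|h\sigma_6^1|\le7$. So (14) with $k=1$ gives
$$a_j=P_j^1-c_jt+O(\varepsilon)\qquad(j\le5).\tag{20}$$
In particular, $a_5+t\to5$, and $a_1,a_2,\hat a_3,\hat a_4$ are bounded and bounded away from zero. It follows that $y_1,y_2,\hat y_3,\hat y_4$ are bounded. Since eventually $\max(a_5,t)\ge2$, at least one of $y_5,y_7$ lies in $[0,7/2]$. The relation $y_7=c^Ty$ then bounds both.

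The second line of (15) reads $A\psi=D$ with $A:=\operatorname{diag}(a_1,\dots,a_5)+tcc^T+hee^T$. The preceding bounds and $c_5=1$ show that $A$ is uniformly positive definite. By (20), $D-A\psi^*$ is bounded. Hence $\psi$ is bounded too.

Pass to a convergent subsequence along which either always $t=0$ or always $t>0$. Its limit solves the equations for $\varepsilon=0$ and satisfies
$$\Theta\le7,\quad h\ge0,\quad0\le t\le5,\quad y_1,y_2,\hat y_3,\hat y_4\ge0,\quad\psi_1\ge-y_1,\quad\psi_2\ge-y_2.$$
Put $g:=7-h\ge0$.

In the first case, the limit has $t=0$ and $y_5\ge0$. Then (18) gives $y_1+y_2\le g$, and (16) gives $\psi_1=\psi_2$. By (17),
$$8g=-(h+\tfrac12)(\psi_1+\psi_2)\le\tfrac{15}2g.$$
Hence $g=0$, and (16)–(18) show that the limit is $\xi^*$.

In the second case, the limit has $y_7\ge0$, so (18) gives $2y_1+3y_2\le g\le7$. By (16),
$$\psi_7\le4+(12+y_1+2y_2)/5<8,$$
and therefore $q\le8$. The first form of (17) yields
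$$8g\le8+9y_1+7y_2\le8+\tfrac92g.$$
Thus $g<3$ and $h>4>a_2$. The second form of (17) now yields
$$8g\le11y_1+6y_2\le\tfrac{11}2g.$$
Again $g=0$. By (18), $y_1,y_2,\hat y_3,\hat y_4,y_7$ vanish, and so does $y_5$. Then $\psi_1,\psi_2\ge0$, and (17) forces $\psi_1=\psi_2=0$. Finally, (16) gives $q=0$ and $\psi_7\ge4$, so $t=0$. The limit is again $\xi^*$.

*Step 5: Perturbation of the data.* Fix a sufficiently small $\varepsilon>0$, and keep it in the definition of the rescaled variables. Now perturb the nodes, the roller direction and the forces at $p_3$ and $p_4$. Define $\Theta$ as the total volume minus $\sum_jP_j^1$, divided by $\varepsilon^2$. The equations depend smoothly on the data. Hence the chart $\zeta$ and the inequalities (19) persist on a fixed, possibly smaller neighbourhood $U$. To repeat Step 3, we must show that the point with $\zeta=0$ still has $y_7=t=0$.

A unit dilation about $p_2$, combined with a suitable infinitesimal rotation about $p_2$, moves $p_1$ along the roller. This is possible because the roller direction is not perpendicular to $p_1-p_2$. Applied to $p_1,\dots,p_4$, this displacement gives strain one in bars $1,\dots,5$ and 7. Hence $y=0$ implies $y_7=0$.

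Equilibrium at the unloaded node $p_1$ has the form
$$m_1a_1\sigma_1^k+m_2a_2\sigma_2^k+m_7t\sigma_7^k=0\qquad(k=1,2),$$
where the coefficients depend only on the geometry and $m_7$ is close to $-1/5$. At $\zeta=0$, bars 1 and 2 have the same stresses in both load cases. Subtracting the two equations gives $t\psi_7=0$. Since $\psi_7$ is close to $32/5$, we obtain $t=0$. By Step 3, the point $\zeta=0$ is the only minimizer in $U$ and is not a KKT point.

It remains to exclude competitors outside $U$. Let the data converge to the unperturbed ones, and take feasible points whose volume is at most that of the respective point $\zeta=0$. Their volumes $a_i$ and the products $a_i\sigma_i^k$ are bounded, so the unperturbed equations (14) hold up to errors tending to zero. The derivation of (20) used only (14), the stress bounds and the bound on the volume. Hence (20) holds up to errors tending to zero as well.

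Eventually, therefore, bars $1,\dots,4$ and at least one of bars 5 and 7 are present. Their stress bounds keep the displacements bounded. Every accumulation point is then feasible and optimal for the unperturbed problem, and so equals $\xi^*$ by Step 4. The points thus eventually lie in $U$, which completes the proof. □

Theorem 6.1 marks the limits of the preceding results. The element bounds in Theorem 4.3 cannot be replaced by one common bound. Theorem 5.2 (a) does not extend to points with one biactive element, and (b) does not extend to two load cases. In (c), it is not enough to choose generic forces at the nodes that are already loaded.

## 7 Final Remarks

Hoheisel and Kanzow [12] identified GCQ as the standard constraint qualification suited to vanishing constraints. Theorem 4.3 confirms this for the structural problems (1) under (A1)–(A3), although the sufficient conditions of [12] can fail on open sets of bounds. An arbitrarily small change of the individual bounds makes the KKT conditions necessary at all local minimizers. For a single material and several load cases, Theorem 6.1 shows that the KKT conditions can exclude the lightest design, and that small changes of the geometry do not repair this.

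We have not treated stiffness laws that are nonlinear in the design, such as those of frames, nor geometrically nonlinear models. Also, GCQ guarantees the existence of multipliers but not the convergence of a numerical method. It remains open whether the perturbation in Corollary 4.5 can be used to obtain such convergence results for designs with mechanisms.
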